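# Consistency from Two Deterministic Lemmas: A Short Proof for High-Dimensional Latent Class Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent class graphical models describe ordinal responses that remain dependent within unobserved subpopulations. Lee and Gu (2026) showed that a three-step estimator recovers all components of such a model when the dependence follows a shared block structure. Their proof rests on a specialized perturbation theory for spectral clustering and on a local expansion of the polychoric likelihood. We replace these by two short deterministic lemmas. The first erases the noise in one row of the data and applies Wedin's classical inequality. The second bounds the error of a polychoric correlation by the error of its contingency table, without differentiating the likelihood. The result is a self-contained proof of the theorem and of all its finite-sample bounds, for the same estimator. The requirement $N\gtrsim K^2$, relating the sample size to the number of classes, turns out to be unnecessary.

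## 1 Introduction

Survey answers and genotypes are often correlated for two separate reasons: the population is a mixture, and related items are dependent within each subpopulation. The block-dependent latent class model of Lee and Gu (2026) accounts for both. Their estimator finds the classes by spectral clustering, finds the blocks from polychoric correlations, and fits a sparse precision matrix in each block. Their Theorem 1, which collects five propositions, states that this procedure is consistent in high dimensions.

The difficulty of that theorem lies in two places. Exact recovery of the classes is imported from Theorem 3.1 of Zhang and Zhou (2024), which is built on a perturbation theory developed to improve on Wedin's theorem. Concentration of the polychoric estimator is proved through a uniform law of large numbers, a preliminary consistency result, a Taylor expansion of the score, and control of the empirical Hessian by third derivatives. We know of no other proof of the theorem; Supplement A reviews related arguments.

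This paper treats both points directly. For clustering, we *replace one observation by its class mean*. That mean occurs in many rows of the signal matrix, so the modified row has small leverage, and Wedin's inequality is then strong enough. For the correlations, we *compare the likelihood at just two points*, the estimate and the truth. Pinsker's inequality shows that the fitted contingency table is close to the true one, and one corner cell of the table determines the correlation.

We recover all five propositions with the same rates and with no additional assumptions. There are also three small gains: the condition $N\gtrsim K^2$ is removed, the covariance tail bound loses a term, and the precision-matrix bound is halved. The only outside results used are textbook facts, listed at the start of Supplement B. Wedin's inequality and the precision-matrix bound take a few lines each and are proved here.

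Section 2 recalls the model. Section 3 describes the estimator and states the guarantees, ending with the main theorem. Section 4 discusses the scope of the argument. The proofs are in Supplements B and C.

**Notation.** Write $[K]=\{1,\dots,K\}$. The standard normal c.d.f. and density are $\Phi$ and $\phi$, and their bivariate versions with correlation $\rho$ are $\Phi_2(\cdot,\cdot;\rho)$ and $\phi_2(\cdot,\cdot;\rho)$. We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\cdot\|_1$ for the largest absolute column sum. The $k$th singular value is $\sigma_k(\cdot)$, taken to be zero if $k$ exceeds a dimension. The $i$th row of a matrix $A$, written as a column, is $A_i$, and $e_i$ is the $i$th coordinate vector. Constants, including those in $O(\cdot)$, depend only on the quantities $C,\delta_1,\delta_2,\delta_3,M$ introduced below.

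## 2 Model Setup

### 2.1 Block-dependent latent class models

There are $N$ independent individuals and $J\ge2$ items, and item $j$ has $C_j\ge2$ categories. Individual $i$ has a class $Z_i\in[K]$ with $\mathbb P(Z_i=k)=\pi_k$. Given $Z_i=k$, a latent vector $X_i\sim\mathcal N_J(0,\Sigma_k)$ is drawn, and we observe
$$R_{i,j}=a\quad\text{if}\quad \Delta_{j,a-1,k}\le X_{i,j}<\Delta_{j,a,k},$$
where $-\infty=\Delta_{j,0,k}<\dots<\Delta_{j,C_j,k}=\infty$. The vector $\Delta_k$ collects the finite thresholds of class $k$.

Each $\Sigma_k$ is a positive definite correlation matrix. All of them are block diagonal with respect to one partition $V_1,\dots,V_L$ of $[J]$. Put $\Omega_k=\Sigma_k^{-1}$, and let a superscript $(\ell)$ denote restriction to the $\ell$th block.

### 2.2 Assumptions

We use the four assumptions of Lee and Gu (2026), with their numbering.

**Assumption 1** (Connected blocks). Joining $j\ne j'$ whenever $\max_k|(\Sigma_k)_{jj'}|>\epsilon_N$ makes each $V_\ell$ connected.

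**Assumption 2** (Categories). $C_j\le C$ for every $j$.

**Assumption 3** (Parameters). There are constants $\delta_1,\delta_2,\delta_3,M>0$ such that, in every class $k$, the off-diagonal entries of $\Sigma_k$ have magnitude at most $1-\delta_1$, the finite thresholds lie in $[-M,M]$, consecutive thresholds differ by at least $\delta_2$, and $\pi_k\ge\delta_3/K$.

**Assumption 4** (Precision matrices). For all $k$ and $\ell$: (a) $\|\Omega_k^{(\ell)}\|_1\le M_N'$; (b) every nonzero entry of $\Omega_k^{(\ell)}$ has magnitude greater than $\epsilon_N'$.

## 3 The Estimator and Its Entry-wise Guarantees

Set $\tilde J=\sum_jC_j$. The number of classes $K\le\min(N,\tilde J)$ is known. Propositions 1–5 and Theorem 1 correspond to the results with the same numbers in Lee and Gu (2026).

### 3.1 Step 1: Spectral clustering

Let $A$ be the $N\times\tilde J$ flattened response matrix, with entries $A_{i,(j,a)}=\mathbb I(R_{i,j}=a)$. A row from class $k$ has mean $\theta_k$, where
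$$\theta_{k,(j,a)}=\Phi(\Delta_{j,a,k})-\Phi(\Delta_{j,a-1,k}).$$
Let $\Theta=(\theta_1,\dots,\theta_K)$. The estimator computes a top-$K$ singular value decomposition (SVD) $U\Lambda W^\top$ of $A$ and solves the $k$-means problem
$$(\hat Z,\hat m_1,\dots,\hat m_K)\in\operatorname*{argmin}_{z\in[K]^N,\ m_k\in\mathbb R^K}\ \sum_{i=1}^N\|W^\top A_i-m_{z_i}\|^2.\tag{1}$$
Let $\mathrm{Err}(\hat Z)$ be the number of misclassified individuals, minimized over relabelings. Class-specific estimates are always indexed by a minimizing relabeling. Define
$$B=\max_\ell\sum_{j\in V_\ell}C_j,\qquad D=\min_{k\ne k'}\|\Delta_k-\Delta_{k'}\|,$$
with $D=\infty$ if $K=1$. Lee and Gu write $\tilde J_{\max}$ for $B$.

**Proposition 1.** *Under Assumptions 2 and 3, there are constants $c_1,c_2,c_3>0$, depending only on $C,\delta_3,M$, with the following property. If*
$$\min\{D,\sqrt K\,\sigma_K(\Theta)\}\ge c_1K\sqrt B\,\big(1+\sqrt{J/N}\big),\tag{2}$$
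*then*
$$\mathbb E\,\mathrm{Err}(\hat Z)\le p_1:=N\big(e^{-c_2D^2/B}+Ke^{-c_2N/K}\big).$$
*If also*
$$D\ge c_3\sqrt{B\log N}\quad\text{and}\quad N\ge c_3K\log K,\tag{3}$$
*then $p_1=O(N^{-1})$, and so $\hat Z=Z$ with probability $1-O(N^{-1})$.*

The original condition $N\gtrsim K^2$ implies the second part of (3) once $N$ exceeds a constant. For smaller $N$, a failure probability of $O(N^{-1})$ is automatic.

Let $\hat\pi_k$ be the fraction of individuals with $\hat Z_i=k$, and let $\hat{\mathbb P}_k$ be the empirical distribution of their responses (arbitrary if there are none). The thresholds are estimated by
$$\hat\Delta_{j,a,k}=\Phi^{-1}\big(\hat{\mathbb P}_k(R_j\le a)\big).$$

**Proposition 2.** *Suppose Assumptions 2 and 3 and condition (2) hold, and let $c_4=\delta_3\phi(2M)^2/2$. Then*
$$\mathbb P\Big(\max_k|\hat\pi_k-\pi_k|\ge t\Big)\le Ke^{-Nt^2}+p_1\qquad(t>0),$$
$$\mathbb P\Big(\max_k\|\hat\Delta_k-\Delta_k\|_{\max}\ge t\Big)\le K\tilde Je^{-c_4Nt^2/K}+p_1\qquad(0<t<M).$$

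### 3.2 Step 2: Covariance matrices and block structure

Fix a class $k$ and items $j\ne j'$. Let $q_\rho(a,b)$ be the mass that $\phi_2(\cdot,\cdot;\rho)$ assigns to the rectangle
$$[\hat\Delta_{j,a-1,k},\hat\Delta_{j,a,k})\times[\hat\Delta_{j',b-1,k},\hat\Delta_{j',b,k}).$$
The two-step polychoric estimator (Olsson, 1979) is
$$(\hat\Sigma_k)_{jj'}\in\operatorname*{argmax}_{|\rho|\le1-\delta_1}\ \sum_{a,b}\hat{\mathbb P}_k(R_j=a,R_{j'}=b)\log q_\rho(a,b),\tag{4}$$
with $0\log0=0$. Every observed cell has a rectangle with nonempty interior, so the objective is finite and continuous and a maximizer exists. The diagonal entries of $\hat\Sigma_k$ are set to one.

**Proposition 3.** *Suppose Assumptions 2 and 3 and condition (2) hold. There are constants $c_5,c_6>0$ such that, for all $t>0$,*
$$\mathbb P\Big(\max_k\|\hat\Sigma_k-\Sigma_k\|_{\max}\ge t\Big)\le c_5KJ^2e^{-c_6Nt^2/K}+p_1.$$
*Let $\tau_1=c_7\sqrt{K\log(JK)/N}$ for a constant $c_7\ge\sqrt{3/c_6}$. If (3) also holds, then the event*
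$$\mathcal H=\Big\{\max_k\|\hat\Sigma_k-\Sigma_k\|_{\max}\le\tau_1\Big\}$$
*has probability $1-O((JK)^{-1}+N^{-1})$.*

The estimated blocks $\hat V_1,\dots,\hat V_{\hat L}$ are the connected components of the graph that joins $j\ne j'$ when $\max_k|(\hat\Sigma_k)_{jj'}|>\tau_1$.

**Proposition 4.** *Suppose Assumption 1 holds with $\epsilon_N\ge2\tau_1$. On $\mathcal H$, we have $\hat L=L$ and $\{\hat V_1,\dots,\hat V_{\hat L}\}=\{V_1,\dots,V_L\}$.*

### 3.3 Step 3: Precision matrices

Let $\lambda=M_N'\tau_1$. For each class and each estimated block, the CLIME estimator (Cai et al., 2011) solves
$$\min_\Gamma\ \sum_{j,j'}|\Gamma_{jj'}|\quad\text{subject to}\quad\|\hat\Sigma_k^{(\ell)}\Gamma-I\|_{\max}\le\lambda.\tag{5}$$
The symmetric estimate $\hat\Omega_k^{(\ell)}$ keeps whichever of $\Gamma_{jj'}$ and $\Gamma_{j'j}$ is smaller in magnitude. Entries of $\hat\Omega_k$ outside the estimated blocks are zero.

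**Proposition 5.** *In the setting of Proposition 4, suppose Assumption 4(a) holds. On $\mathcal H$, the following hold for every $k$.*

*(a) $\|\hat\Omega_k-\Omega_k\|_{\max}\le2M_N'\lambda$.*

*(b) If Assumption 4(b) holds with $\epsilon_N'\ge8M_N'\lambda$, then zeroing the entries of $\hat\Omega_k$ of magnitude below $\tau_2=4M_N'\lambda$ gives exactly the sign pattern of $\Omega_k$.*

The five propositions together give the main theorem.

**Theorem 1.** *Suppose Assumptions 1–4 hold with $\epsilon_N\ge2\tau_1$ and $\epsilon_N'\ge8M_N'\lambda$. Suppose also that (2) holds, that $D\ge c_3\sqrt{B\log N}$, and that $N\ge c_8K\log(JK)$ for a sufficiently large constant $c_8$. With probability $1-O((JK)^{-1}+N^{-1})$, all of the following hold.*

*(a) $\hat Z=Z$.*

*(b) The number of blocks and the block partition are recovered exactly.*

*(c) For every $k$, $\|\hat\Sigma_k-\Sigma_k\|_{\max}\le\tau_1$ and $\|\hat\Omega_k-\Omega_k\|_{\max}\le2(M_N')^2\tau_1$, and the thresholded $\hat\Omega_k$ has the sign pattern of $\Omega_k$.*

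*(d) For every $k$, $|\hat\pi_k-\pi_k|\le\sqrt{2\log(JK)/N}$ and $\|\hat\Delta_k-\Delta_k\|_{\max}\le\sqrt{2K\log(JK)/(c_4N)}$.*

In particular, every model component is estimated consistently as these rates tend to zero, which is the conclusion of Lee and Gu's theorem.

## 4 Discussion

The proof uses randomness only to control the class sizes, the norm of the noise matrix, one $K$-dimensional projection per individual, and the two-way frequency tables. Everything else is deterministic. The clustering lemma does not refer to ordinal data, so it applies to any mixture with well-separated, linearly independent means. The polychoric lemma uses no first-order condition, so it also covers maximizers at the endpoints of the interval in (4).

Like the original theorem, our result concerns the exact $k$-means solution, the connected-components rule, and CLIME. It does not cover the Leiden and graphical lasso variants that Lee and Gu use in their experiments. We have not optimized the constants, and we retain their condition on $\sigma_K(\Theta)$.

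---

# Supplement

Section A identifies the sources of the ideas used. Section B derives the results of Section 3 from two lemmas, and Section C proves the lemmas.

## A Additional Related Work

**Spectral clustering.** The closest work is Zhang and Zhou (2024), and we keep their plan of reducing a clustering error to a large projection of the noise on an independent subspace. Lemma 1(b) is a compact version of their Proposition 3.1 and Lemma 3.1, which build on Löffler et al. (2021). The difference lies in the decoupling step. They delete an observation and develop new subspace bounds for this purpose (their Theorems 2.1 and 2.2), the second of which needs $N\gtrsim K^2$. Lemma 1(a) replaces both. Their theory also gives a sharp constant in the exponent and allows linearly dependent means. Theorem 1 needs neither.

Combining a leave-one-out matrix with a residual perturbation bound is standard in entrywise eigenvector analysis (Abbe et al., 2020), as is erasing only the noise (Chen et al., 2021, Chapter 4). Our observation is that this standard device, together with the leverage bound (11), already gives the required exponential rate, with no assumption on the condition number.

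**Polychoric correlations.** Suggala et al. (2017) and Göbler et al. (2022) give high-dimensional guarantees for a single class. The latter use the landscape theory of Mei et al. (2018) and impose conditions on the critical points of the likelihood. Comparing Kullback–Leibler divergences is a classical way to study multinomial maximum likelihood (Rao, 1957; Birch, 1964), and Lemma 2 is a quantitative version that allows estimated thresholds. Recovering a correlation through a function whose derivative is bounded below is the method of Fan et al. (2017) for binary data.

**The remaining steps.** The blockwise noise bound and the short proofs of Propositions 2 and 4 follow Lee and Gu (2026). The proof of Proposition 5 condenses the argument of Cai et al. (2011).

## B Proof of Main Results

We use the following standard facts.

- *Weyl's inequality.* $|\sigma_k(F+G)-\sigma_k(F)|\le\|G\|$.
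- *Hoeffding's inequality.* A sum of independent variables, confined to intervals of lengths $l_1,l_2,\dots$, exceeds its mean by $t>0$ or more with probability at most $\exp(-2t^2/\sum_i l_i^2)$.
- *Chernoff's inequality.* A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- *Nets* (Vershynin, 2018, Section 4.4). There are at most $9^{s+s'}$ fixed pairs of unit vectors $(u,v)$ such that every $s\times s'$ matrix $G$ satisfies $\|G\|\le2\max_{(u,v)}u^\top Gv$.
- *Divergence bounds.* For distributions $p,q$ on a finite set and any subset $S$,
$$2\{p(S)-q(S)\}^2\le\mathrm{KL}(p\,\|\,q)\le\sum_x\frac{\{p(x)-q(x)\}^2}{q(x)}.$$
The first is Pinsker's inequality, and the second follows from $\log x\le x-1$.
- *Plackett's (1954) identity.* $\partial_\rho\Phi_2(x,y;\rho)=\phi_2(x,y;\rho)$.

To tidy prefactors, note that a probability $q\le2me^{-x}$ with $m\ge2$ satisfies
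$$q\le\sqrt q\le me^{-x/2}.\tag{6}$$

### B.1 Proof of results from Section 3.1

Write $A=P+E$, where $P_i=\theta_{Z_i}$, and let $d=\min_{k\ne k'}\|\theta_k-\theta_{k'}\|$. Let
$$A^{(i)}=A-e_iE_i^\top$$
be the data with row $i$ replaced by its class mean. Let $W^{(i)}$ hold its top $K$ right singular vectors, chosen as a measurable function of $A^{(i)}$. The following lemma is deterministic.

**Lemma 1.** *Let $K\ge2$ and $n,\eta>0$, and put $r=\eta\sqrt{K/n}$. Suppose every class has at least $n$ members, and*
$$\|E\|\le\eta,\qquad\sigma_K(P)\ge4\eta,\qquad d\ge20r.$$

*(a) For every $i$, $\|W^\top E_i\|\le\frac32\|W^{(i)\top}E_i\|+r$.*

*(b) The clusters in (1) can be labeled so that $\hat Z_i\ne Z_i$ implies $\|W^\top E_i\|\ge d/2-4r$.*

*Consequently, every misclassified $i$ satisfies $\|W^{(i)\top}E_i\|\ge d/6$.*

**Proof of Proposition 1.** Let $N_k$ be the size of class $k$. Set $n=\delta_3N/(2K)$ and $\eta=6\sqrt{B(N+\tilde J)}$, and define
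$$\mathcal F=\{\min_kN_k\ge n,\ \|E\|\le\eta\},\qquad\mathcal G=\{\min_kN_k\ge n,\ \hat Z=Z\}.$$
We show that both $\mathbb E\,\mathrm{Err}(\hat Z)$ and $\mathbb P(\mathcal G^c)$ are at most $p_1$. Both vanish if $K=1$, so assume $K\ge2$.

*Signal.* Since $\Phi(\Delta_{j,a,k})=\sum_{b\le a}\theta_{k,(j,b)}$, the mean value theorem and Cauchy–Schwarz give, for each finite threshold,
$$\phi(M)^2(\Delta_{j,a,k}-\Delta_{j,a,k'})^2\le C\sum_b(\theta_{k,(j,b)}-\theta_{k',(j,b)})^2.$$
Summing over $a$ and $j$ yields $d\ge\phi(M)D/C$.

As $\tilde J\le CJ$, the right side of (2) is at least $c_1r\sqrt{\delta_3/(72C)}$. Choose $c_1$ so that this equals $20Cr/\phi(M)$. Then $d\ge20r$ and $\sqrt K\sigma_K(\Theta)\ge4r$. On $\mathcal F$ we have $P^\top P=\sum_kN_k\theta_k\theta_k^\top\succeq n\Theta\Theta^\top$, so $\sigma_K(P)\ge\sqrt n\,\sigma_K(\Theta)\ge4\eta$. Thus Lemma 1 applies on $\mathcal F$.

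*Noise.* Condition on $Z$ and fix unit vectors $u,v$. The sum
$$u^\top Ev=\sum_{i,\ell}u_i\langle E_i^{(\ell)},v^{(\ell)}\rangle$$
has independent centered terms, bounded in magnitude by $|u_i|\,\|v^{(\ell)}\|\sqrt B$. By Hoeffding's inequality it is at least $t$ with probability at most $e^{-t^2/(2B)}$. A union bound over a net gives
$$\mathbb P(\|E\|>\eta)\le9^{N+\tilde J}e^{-\eta^2/(8B)}\le e^{-N}.$$
Adding Chernoff's bound for the class sizes gives $\mathbb P(\mathcal F^c)\le2Ke^{-\delta_3N/(8K)}$.

Given $Z$, the matrix $W^{(i)}$ is independent of $E_i$. Conditioning on it as well, the same net argument applies to the $1\times K$ matrix $E_i^\top W^{(i)}$ and gives
$$\mathbb P\big(\|W^{(i)\top}E_i\|\ge d/6\big)\le9^{K+1}e^{-d^2/(288B)}\le e^{-d^2/(576B)}.$$
The last step uses $d^2\ge400r^2\ge14400BK$, which holds because $n\le N$.

*Conclusion.* By Lemma 1 and (6), both $\mathbb E\,\mathrm{Err}(\hat Z)$ and $\mathbb P(\mathcal G^c)$ are at most
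$$\sum_i\mathbb P\big(\|W^{(i)\top}E_i\|\ge d/6\big)+N\,\mathbb P(\mathcal F^c)\le N\big(e^{-d^2/(576B)}+Ke^{-\delta_3N/(16K)}\big).$$
This is at most $p_1$ for $c_2=\min\{\phi(M)^2/(576C^2),\ \delta_3/16\}$.

Finally, assume (3) with $c_3=6/c_2$, and write $x=N/K$. Then $N^2e^{-c_2D^2/B}\le1$ and $K^3\le e^{c_2x/2}$. Hence
$$Np_1\le1+K^3x^2e^{-c_2x}\le1+x^2e^{-c_2x/2}=O(1).\qquad\square$$

**Proof of Proposition 2.** Let $\mathbb P_k$ be the law of the responses in class $k$. On $\mathcal G$, the estimates $\hat\pi_k$ and $\hat{\mathbb P}_k$ agree with those computed from the true labels. We apply Hoeffding's inequality to the latter, conditionally on $Z$ in the second case. For any set $S$ of response patterns, this gives
$$\begin{aligned}\mathbb P\big(|\hat\pi_k-\pi_k|\ge t,\ \mathcal G\big)&\le2e^{-2Nt^2},\\ \mathbb P\big(|\hat{\mathbb P}_k(S)-\mathbb P_k(S)|\ge t,\ \mathcal G\big)&\le2e^{-\delta_3Nt^2/K}.\end{aligned}\tag{7}$$
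If $|\hat\Delta_{j,a,k}-\Delta_{j,a,k}|\ge t$ and $t<M$, the interval between these two values contains a subinterval of $[-2M,2M]$ of length $t$. Hence $|\hat{\mathbb P}_k(S)-\mathbb P_k(S)|\ge\phi(2M)t$ for $S=\{R_j\le a\}$. Take union bounds over the $K$ proportions and over the at most $K\tilde J$ thresholds, apply (6), and add $\mathbb P(\mathcal G^c)\le p_1$. When $K=1$, the claim about proportions is trivial. $\square$

### B.2 Proof of results from Section 3.2

The second lemma is also deterministic.

**Lemma 2.** *Suppose Assumptions 2 and 3 hold, and fix $k$ and $j\ne j'$. Let $p$ and $\hat p$ be the distributions of $(R_j,R_{j'})$ under $\mathbb P_k$ and $\hat{\mathbb P}_k$, and let*
$$\xi=\max_{S\subseteq[C_j]\times[C_{j'}]}|\hat p(S)-p(S)|.$$
*There is a constant $c_0$ such that every maximizer in (4) satisfies $|(\hat\Sigma_k)_{jj'}-(\Sigma_k)_{jj'}|\le c_0\xi$.*

**Proof of Proposition 3.** By Lemma 2, an error of at least $t$ forces $|\hat p(S)-p(S)|\ge t/c_0$ for some class, some pair of items and some set of cells. There are at most $2^{C^2}KJ^2/2$ such choices. By (7), the probability of such an error is at most
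$$2^{C^2}KJ^2\exp\{-\delta_3Nt^2/(c_0^2K)\}+p_1.$$
This is the claimed bound, with $c_5=2^{C^2}$ and $c_6=\delta_3/c_0^2$. At $t=\tau_1$, its first term is at most $c_5KJ^2(JK)^{-3}\le c_5/(JK)$. $\square$

**Proof of Proposition 4.** On $\mathcal H$, two items from different blocks have all estimated correlations at most $\tau_1$ in magnitude, so they are not joined. Two items joined in Assumption 1 have, in some class, an estimated correlation of magnitude greater than $\epsilon_N-\tau_1\ge\tau_1$, so they are joined. The connected components are therefore the true blocks. $\square$

### B.3 Proof of results from Section 3.3

**Proof of Proposition 5.** By Proposition 4, the estimated blocks are correct. Fix $k$ and $\ell$ and drop them from the notation. The matrix $\Omega$ is feasible in (5), because
$$\|\hat\Sigma\Omega-I\|_{\max}=\|(\hat\Sigma-\Sigma)\Omega\|_{\max}\le\tau_1M_N'=\lambda.$$
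The program separates over columns, so any solution $\Gamma$ has $\|\Gamma\|_1\le\|\Omega\|_1\le M_N'$. Now write
$$\Gamma-\Omega=\Omega\big\{(\hat\Sigma\Gamma-I)+(\Sigma-\hat\Sigma)\Gamma\big\}.$$
The entries in braces are at most $2\lambda$ in magnitude, and the absolute row sums of the symmetric matrix $\Omega$ are at most $M_N'$. Hence $\|\Gamma-\Omega\|_{\max}\le2M_N'\lambda$. Symmetrizing $\Gamma$ preserves this bound, which proves (a).

For (b), the estimate of a zero entry has magnitude at most $2M_N'\lambda<\tau_2$. The estimate of a nonzero entry has the correct sign and magnitude greater than $6M_N'\lambda>\tau_2$. $\square$

**Proof of Theorem 1.** Take $c_8>\max\{c_3,\,2/(c_4M^2)\}$, so that (3) holds. Proposition 1 gives (a), and Propositions 3–5 give (b) and (c). For (d), apply Proposition 2 with $t$ equal to each of the two stated bounds; the second is less than $M$ by the choice of $c_8$. Each of the two failure probabilities is at most $C/(JK)+p_1$. A union bound finishes the proof. $\square$

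## C Proof of Lemmas

We first recall the inequality of Wedin (1972), with its usual proof.

**Lemma 3** (Wedin). *Let $A$ and $A'=A-H$ have top-$K$ SVDs $U\Lambda W^\top$ and $U'\Lambda'W'^\top$. If $g=\sigma_K(A')-\sigma_{K+1}(A)>0$, then*
$$\|W^\top(I-W'W'^\top)\|\le\max\{\|HW'\|,\|H^\top U'\|\}/g.$$

**Proof.** Put $T=A-U\Lambda W^\top$, $S_U=(I-UU^\top)U'$ and $S_W=(I-WW^\top)W'$. Projecting the identities $U'\Lambda'=A'W'$ and $W'\Lambda'=A'^\top U'$ gives
$$S_U\Lambda'=TS_W-(I-UU^\top)HW',\qquad S_W\Lambda'=T^\top S_U-(I-WW^\top)H^\top U'.$$
Since $\|T\|=\sigma_{K+1}(A)$, taking norms yields $g\max\{\|S_U\|,\|S_W\|\}\le\max\{\|HW'\|,\|H^\top U'\|\}$. Finally, $\|S_W\|^2$ and $\|W^\top(I-W'W'^\top)\|^2$ both equal $1-\sigma_K(W^\top W')^2$. $\square$

**Proof of Lemma 1.** Since $P$ has rank at most $K$, Weyl's inequality gives $\sigma_{K+1}(A)\le\eta$. Each $\theta_k^\top$ occurs at least $n$ times as a row of $P$, so every matrix $F$ with $\tilde J$ rows satisfies
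$$\|F^\top\theta_k\|\le\|PF\|/\sqrt n.\tag{8}$$

(a) Let $U'\Lambda'W'^\top$ be the top-$K$ SVD of $A'=A^{(i)}$, with $W'=W^{(i)}$. We have $A'=P+E'$, where $E'$ is $E$ with row $i$ set to zero. Hence $\|E'\|\le\eta$ and
$$\sigma_K(A')\ge3\eta,\qquad\sigma_K(A')-\sigma_{K+1}(A)\ge2\eta.\tag{9}$$
Write $y=\|W'^\top E_i\|$. Since $\|E_i\|\le\eta$, the perturbation $H=e_iE_i^\top$ satisfies
$$\|HW'\|=y,\qquad\|H^\top U'\|\le\eta\|U_i'\|.\tag{10}$$
Now $U'=A'W'\Lambda'^{-1}$, and row $i$ of $A'$ is exactly $\theta_{Z_i}^\top$. So (8) and (9) give
$$\|U_i'\|\le\frac{\|PW'\Lambda'^{-1}\|}{\sqrt n}=\frac{\|U'-E'W'\Lambda'^{-1}\|}{\sqrt n}\le\frac2{\sqrt n},\tag{11}$$
and thus $\|H^\top U'\|\le2r$. Splitting $E_i$ along the range of $W'$ and applying Lemma 3,
$$\|W^\top E_i\|\le y+\eta\,\|W^\top(I-W'W'^\top)\|\le y+\eta\,\frac{y+2r}{2\eta}=\frac32y+r.$$

(b) Let $m_k=W^\top\theta_k$, so that the points clustered in (1) are $m_{Z_i}+W^\top E_i$. We have $\|P(I-WW^\top)\|\le\sigma_{K+1}(A)+\|E\|\le2\eta$. By (8), $\|\theta_k-Wm_k\|\le2r$, and therefore
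$$\|m_k-m_{k'}\|\ge d-4r>4r\qquad(k\ne k').\tag{12}$$
The true labels with centers $m_k$ have cost $\|EW\|_F^2\le K\eta^2=nr^2$. The optimal cost is no larger, so the triangle inequality gives
$$\sum_i\|\hat m_{\hat Z_i}-m_{Z_i}\|^2\le4nr^2.$$
Each class has at least $n$ members, so each $m_k$ has a fitted center within distance $2r$. By (12) these $K$ fitted centers are distinct. Label them so that $\|\hat m_k-m_k\|\le2r$.

Suppose $Z_i=k$ and $\hat Z_i=k'\ne k$, and put $x=\|W^\top E_i\|$. The $i$th point is at distance $x$ from $m_k$, hence within $x+2r$ of $\hat m_k$. By optimality it is at least as close to $\hat m_{k'}$, hence within $x+4r$ of $m_{k'}$. Thus $d-4r\le2x+4r$, which proves (b).

For a misclassified $i$, parts (a) and (b) give $\frac32y\ge d/2-5r\ge d/4$, that is, $y\ge d/6$. $\square$

**Proof of Lemma 2.** Write $\rho^*=(\Sigma_k)_{jj'}$ and $\hat\rho=(\hat\Sigma_k)_{jj'}$. Define the table $p_\rho$ in the same way as $q_\rho$, but with the true thresholds, so that $p=p_{\rho^*}$.

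By compactness, $\phi_2(x,y;\rho)$ has a positive minimum over $|x|,|y|\le M+1$ and $|\rho|\le1-\delta_1$. Every true rectangle contains a square of side $\min(1,\delta_2)$ inside $[-M-1,M+1]^2$. Together with Plackett's identity, this gives a constant $\kappa\in(0,1]$ such that
$$p_\rho(a,b)\ge\kappa\quad\text{and}\quad\partial_\rho\,p_\rho(1,1)\ge\kappa\qquad\text{for all }a,b\text{ and }|\rho|\le1-\delta_1.\tag{13}$$
We prove the lemma with $c_0=10C\kappa^{-3/2}$. If $\xi>\kappa/8$, then $c_0\xi>2$ and there is nothing to prove. So assume $\xi\le\kappa/8$.

By the definition of $\hat\Delta$, a standard normal variable falls between a threshold and its estimate with probability at most $\xi$. A rectangle has four sides, so
$$|q_\rho(a,b)-p_\rho(a,b)|\le4\xi\qquad\text{for all }a,b,\rho.\tag{14}$$
In particular, $q_{\rho^*}\ge\kappa/2$ and $|\hat p-q_{\rho^*}|\le5\xi$ in every cell.

Maximizing (4) is the same as minimizing $\mathrm{KL}(\hat p\,\|\,q_\rho)$. The divergence bounds therefore give
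$$2\{\hat p(1,1)-q_{\hat\rho}(1,1)\}^2\le\mathrm{KL}(\hat p\,\|\,q_{\hat\rho})\le\mathrm{KL}(\hat p\,\|\,q_{\rho^*})\le C^2\,\frac{(5\xi)^2}{\kappa/2}.$$
Evaluating all tables at the cell $(1,1)$ and using (13) and (14), we conclude that
$$\kappa|\hat\rho-\rho^*|\le|p_{\hat\rho}-p_{\rho^*}|\le|p_{\hat\rho}-q_{\hat\rho}|+|q_{\hat\rho}-\hat p|+|\hat p-p_{\rho^*}|\le4\xi+\frac{5C\xi}{\sqrt\kappa}+\xi\le\kappa c_0\xi.\qquad\square$$
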